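\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf How Strong Must an Instrument Be?\\ A Sharp Threshold for Confounded Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instrumental variable (IV) can identify the long-run value of a policy in a confounded Markov decision process (MDP). This paper determines how strong the instrument must be for that value to be estimated at the parametric rate when the number of states is large. Let $\gamma$ be the discount factor, and let $\mu$ be the effective number of observations per state after accounting for noncompliance. If $\mu>\gamma^2$, early-stopped fitted-Q evaluation attains the parametric rate and is asymptotically normal, with a larger variance than first-order theory predicts. If $\mu<\gamma^2$, every estimator is polynomially slower, even though the instrument is valid, the first stage is known and overlap holds. When instrument strength varies across groups of states, $1/\mu$ is replaced by a spectral radius. We express the threshold through the first-stage $F$-statistic, and we also find the exact condition for uniformly consistent estimation.
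\end{abstract}

\noindent{\it Keywords: Weak Instruments, Off-Policy Evaluation, Infinite Horizons, Minimax Rates, Phase Transition.}

\section{Introduction}\label{sec:intro}
Off-policy evaluation (OPE) uses logged data to estimate what a new policy would earn. When hidden variables affect both the logged actions and their consequences, an instrument offers a way forward. \citet{xu2022} showed that a binary IV identifies the infinite-horizon value in an MDP with memoryless confounders, and proposed a doubly robust estimator. Their theory holds the instrument's strength fixed and requires the nuisance functions to be estimated accurately.

Both conditions are demanding in the application behind their work. An advertiser randomizes whether to bid, and the bid serves as an instrument for showing an ad. If bids seldom win, the instrument moves the action only slightly. Meanwhile, the state has to be detailed for the Markov assumption to be credible. Even a very large log may then carry little causal information about each state.

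In single-stage problems, a well-developed theory tells the analyst when an instrument is too weak. Sequential problems raise a further difficulty, because an error made at one state is passed to other states by the Bellman equation and may grow at every step. We study the regime in which the number of states $K$ grows while the information per state stays bounded, and make three contributions.

\textbf{Firstly}, we find a sharp threshold. The parametric rate is attainable when the effective sample size per state exceeds $\gamma^2$. Below $\gamma^2$, the minimax risk is larger by a power of $K$. In terms of the first-stage $F$-statistic, the boundary is
\[
F=1+\gamma^2\chi^2(\pi\,\|\,b),
\]
where $\chi^2(\pi\,\|\,b)$ is the chi-square divergence between the target and behavior policies. The influence function gives no warning of this transition, and the transition is absent at every fixed horizon.

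\textbf{Secondly}, we show that a simple estimator succeeds all the way down to the threshold. It is fitted-Q evaluation, stopped after order $\log K$ iterations. We derive its limiting distribution. With equally strong and equally noisy states, its variance is the classical one multiplied by $\mu/(\mu-\gamma^2)$.

\textbf{Finally}, we show that uniformly consistent estimation is possible if and only if the total effective sample size is at least $K^{1-o(1)}$. For comparison, a total concentration parameter much larger than $\sqrt K$ suffices in the linear single-stage model with $K$ instruments.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} sets up the model. Section \ref{sec:threshold} states the threshold, and Section \ref{sec:estimation} analyzes the estimator. Section \ref{sec:extension} covers trajectory data and estimated first stages. All proofs are in the Supplementary Material.

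\section{Related Works}\label{sec:related}
\subsection{Instruments in Reinforcement Learning}
Our model and the identification formula \eqref{eq:ident} are due to \citet{xu2022}, who build on \citet{wang2018}. Other IV methods for MDPs include those of \citet{liao2021}, \citet{fu2022} and \citet{lu2022}. These papers give sufficient conditions for accurate estimation. \citet{lin2026} consider policy improvement with poor but valid instruments. To our knowledge, the instrument strength that is necessary and sufficient for long-run evaluation has not been determined before.

\subsection{Many Weak Instruments}
\citet{staiger1997} and \citet{bekker1994} introduced weak-instrument and many-instrument asymptotics, respectively. In a linear model with $K$ instruments, consistent estimation is possible when the concentration parameter grows faster than $\sqrt K$ \citep{chao2005}, and this condition is necessary \citep{mikusheva2022}. Those results concern a fixed number of endogenous regressors. The Bellman equation is itself an IV regression \citep{bradtke1996}, but it has $K$ endogenous regressors, one per state.

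\subsection{High-Dimensional Evaluation and Phase Transitions}
Efficiency and minimax results for unconfounded OPE \citep{duan2020,kallus2022} apply when the sample is large relative to the complexity of the model. \citet{jain2026} study high-dimensional OPE through an Onsager correction. Known lower bounds exploit function approximation \citep{wang2021,foster2022} or partial observability \citep{hu2023}. Ours holds in a correctly specified tabular MDP, although, like that of \citet{foster2022}, it hides a random subset of states.

The closest statistical phenomenon that we know of is in \citet{kong2018}. They estimate a regression functional from a sublinear sample by truncating a series of matrix powers. Our threshold has the form of the one in \citet{kesten1966}. The upper bound uses walk counting in the style of \citet{furedi1981} and \citet{bordenave2018}. The lower bound uses the information-percolation method of \citet{polyanskiy2020} and \citet{abbe2020}.

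\section{Preliminaries}\label{sec:prelim}
The state $S_t$ takes $K$ values. The instrument $Z_t$, action $A_t$ and reward $R_t$ are binary. A reward in $[0,1]$ can be reduced to this case by random rounding. Write $Y_t=(R_t,S_{t+1})$ for the outcome of a step and $U_t$ for the unmeasured confounder. The first stage and the compliance rate are
\[
p^A_z(s)=\Prob(A_t=1|S_t=s,Z_t=z),\qquad \delta(s)=p^A_1(s)-p^A_0(s).
\]

\noindent\textbf{Assumption 1. (IV Model)}\\
(a) Given $S_t$, the confounder $U_t$ is drawn afresh from a time-invariant law, independently of the past and of $Z_t$.\\
(b) The action is drawn from a law that depends only on $(S_t,Z_t,U_t)$. Given $(S_t,U_t,A_t)=(s,u,a)$, the instrument and the past, $Y_t$ has law $P_a(\cdot|s,u)$.\\
(c) The difference $\Delta(s,\cdot)=P_1(\cdot|s,u)-P_0(\cdot|s,u)$ does not depend on $u$.\\
(d) $\delta(s)\ne0$ for all $s$.

\medskip
Part (c) is the no-interaction condition of \citet{xu2022}, in the distributional form that their identification argument uses.

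Fix $\gamma\in(0,1)$, a target policy $\pi(a|s)$ and a known initial law $\nu$. The goal is to estimate $\eta^\pi=\sum_s\nu(s)V^\pi(s)$, where $V^\pi(s)=\sum_t\gamma^t\E^\pi(R_t|S_0=s)$. The observed law of $Y_t$ given $(S_t,Z_t)=(s,z)$ is $P(\cdot|s,z)=\E\{P_0(\cdot|s,U_t)|S_t=s\}+p^A_z(s)\Delta(s,\cdot)$. Hence the law of $Y_t$ given $S_t=s$ under $\pi$ is
\begin{equation}\label{eq:ident}
P^\pi(s,\cdot)=\sum_z c(z|s)P(\cdot|s,z),\qquad c(1|s)=1-c(0|s)=\frac{\pi(1|s)-p_0^A(s)}{\delta(s)}.
\end{equation}
When the instrument is weak, these two weights are large and have opposite signs.

For each pair $(s,z)$, we observe $m_z(s)$ independent draws of $(A,Y)$, and we treat the first stage as known. Section \ref{sec:extension} relaxes both conventions. Define
\begin{equation}\label{eq:muW}
\frac1{\mu(s)}=\sum_z\frac{c(z|s)^2}{m_z(s)},\qquad
W(s,s')=\sum_z\frac{c(z|s)^2}{m_z(s)}\,\Prob(S_{t+1}=s'|S_t=s,Z_t=z).
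\end{equation}
We call $\mu(s)$ the \emph{effective sample size} at $s$. With a balanced instrument and a target away from the behavior policy, it is of the order of $\delta(s)^2$ times the number of observations at $s$. Row $s$ of the matrix $W$ sums to $1/\mu(s)$.

All limits are taken as $K\to\infty$, and the model and the design may change with $K$. Fix a constant $C_0$ and a sequence $B_K=K^{o(1)}$ with $B_K/\log K\to\infty$, such as $B_K=\log^2K$.

\medskip
\noindent\textbf{Assumption 2. (Regularity)}\\
(a) Overlap: $\Prob^\pi(S_t=s)\le C_0/K$ for all $t\ge0$ and all $s$.\\
(b) Diffuse transitions: under each $P_a(\cdot|s,u)$, every next state has probability at most $\eps:=B_K/K$.\\
(c) Large cells: $m_{\min}/\log K\to\infty$, where $m_{\min}=\min_{s,z}m_z(s)$.

\medskip
Parts (a) and (b) are the discrete counterparts of bounded densities, with no smoothness imposed. Part (c) says that every state is sampled many times. Any shortage of information is therefore due to the instrument.

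\section{The Threshold}\label{sec:threshold}
To state matching upper and lower bounds, we let the design vary over finitely many groups of states. The estimator in Section \ref{sec:estimation} does not need this structure.

\medskip
\noindent\textbf{Assumption 3. (Grouped Design)}\\
The states form $J$ known groups of equal size, where $J$ is fixed and $C_0\ge3J$.\\
(a) The quantities $m_z(s)$, $p_z^A(s)$ and $\pi(1|s)$ are constant within groups. On group $x$, $|\pi(1|s)-p_0^A(s)|\to\theta_x>0$.\\
(b) For $s$ in group $x$ and either $z$, the next state lies in group $x'$ with probability within $\iota_K$ of $\Gamma(x,x')$ under $P(\cdot|s,z)$. Here $\Gamma$ is a fixed irreducible stochastic matrix, and $1/\log K\le\iota_K\to0$.

\medskip
Part (b) is vacuous when $J=1$. Let $\mu_{x,K}$ be the value of $\mu(s)$ on group $x$. For a given design, the minimax risk is
\[
\mathcal R_K=\inf_{\widehat\eta}\ \sup\ \E|\widehat\eta-\eta^\pi|,
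\]
where the supremum is over all models that have the given first stage and satisfy Assumptions 1--3.

\begin{theorem}\label{thm:main}\textbf{(Sharp Threshold)}\\
Suppose $\mu_{x,K}\to\mu_x\in(0,\infty)$ for each $x$. Let $\Lambda_*$ be the spectral radius of the matrix $\Omega(x,x')=\Gamma(x,x')/\mu_x$.

(a) If $\gamma^2\Lambda_*<1$, then $\mathcal R_K\asymp K^{-1/2}$.

(b) If $\gamma^2\Lambda_*=1$, then $\mathcal R_K=K^{-1/2+o(1)}$.

(c) If $\gamma^2\Lambda_*>1$, there is a constant $\bar\alpha<1/2$ such that
\[
K^{-\bar\alpha+o(1)}\le\mathcal R_K\le K^{-\alpha+o(1)},\qquad \alpha=\frac{\log(1/\gamma)}{\log\Lambda_*}.
\]
In particular, when $J=1$ the threshold is $\mu=\gamma^2$.
\end{theorem}

\noindent\textbf{Remark 1.} The total effective sample size is of order $K$, so $K^{-1/2}$ is the parametric rate. A first-order calculation predicts this rate for all positive $\mu_x$. Theorem \ref{thm:risk} below shows that the prediction is correct at every fixed horizon. Part (c) says that a weak instrument brings back the curse of horizon, despite the Markov property and bounded state density ratios.

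\medskip
\noindent\textbf{Remark 2.} Take $J=1$, and write $m=m_0+m_1$, $p=m_1/m$ and $b=(1-p)p_0^A+p\,p_1^A$. Suppose $b$ converges to a point of $(0,1)$. Then
\[
\frac1\mu=\frac1m\Big\{1+\frac{(\pi(1|s)-b)^2}{p(1-p)\delta^2}\Big\}.
\]
The $F$-statistic for the $K$ instrument-by-state interactions, controlling for the state, is $1+mp(1-p)\delta^2/\{b(1-b)\}+o_p(1)$. In the limit, $\mu>\gamma^2$ is therefore the condition
\[
F>1+\gamma^2\chi^2(\pi\,\|\,b),\qquad \chi^2(\pi\,\|\,b)=\frac{(\pi(1|s)-b)^2}{b(1-b)}.
\]
For the policy that always treats and $\gamma=0.99$, the critical $F$ is about $2$ when $b=0.5$ and about $19.6$ when $b=0.05$. No universal cutoff, such as $F>10$, is appropriate.

\medskip
\noindent\textbf{Remark 3.} The matrix $\Omega$ involves the logged dynamics, because estimation errors travel along the observed transitions. If $\Gamma$ has identical rows, the quantity to compare with $\gamma^2$ is a weighted harmonic mean of the $\mu_x$. A single group with $\mu_x<\gamma^2\Gamma(x,x)$ rules out the parametric rate, however strong the instrument is elsewhere.

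\medskip
\noindent\textbf{Remark 4.} The two exponents in (c) do not coincide, but they can be close. Suppose $J=1$ and $\theta_1=1$, as when bids rarely win and the target always shows the ad. If $\mu<1/2$ and $f_*:=2\mu/(1+\sqrt{1-4\mu^2})<\gamma^2$, the proof gives $\bar\alpha=\log\gamma/\log f_*$. For $\gamma=0.9$ and $\mu=1/4$, both exponents lie in $[0.076,0.081]$, far from the predicted $1/2$.

\medskip
For still weaker instruments, consistency itself is at stake.

\begin{theorem}\label{thm:cons}\textbf{(Consistency)}\\
Suppose $J=1$ and $\mu_K:=\mu_{1,K}\to0$. Then $\mathcal R_K\to0$ if and only if $\log(1/\mu_K)=o(\log K)$.
\end{theorem}

\section{Estimation}\label{sec:estimation}
\subsection{Early-Stopped Fitted-Q Evaluation}
Index the observations by $i$, and let $I_s$ be those taken at state $s$. Observation $i\in I_s$ has instrument value $z_i$, outcome $Y_i=(R_i,S_i')$ and weight $w_i=c(z_i|s)/m_{z_i}(s)$. Starting from $\widehat V_0=0$, compute
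\begin{equation}\label{eq:fqe}
\widehat V_{l+1}(s)=\sum_{i\in I_s}w_i\{R_i+\gamma\widehat V_l(S'_i)\},\qquad \widehat\eta^{(L)}=\sum_s\nu(s)\widehat V_L(s).
\end{equation}
This is the fitted-Q recursion \citep{le2019} used by \citet{xu2022}, with a tabular regression on the state and the instrument. The only tuning parameter is the number of iterations $L$.

Write $\widehat\eta^{(L)}=\sum_{t<L}\gamma^t\widehat\eta_t$, where $\widehat\eta_t$ is the plug-in estimator of $\eta_t=\E^\pi R_t$. We measure the growth of errors through the condition
\begin{equation}\label{eq:growth}
\|W^k\|_\infty\le C_1\Lambda^k\quad\text{for all }k\ge0,
\end{equation}
where $\|\cdot\|_\infty$ is the largest absolute row sum, $C_1$ is fixed and $\Lambda\ge1$. It always holds with $C_1=1$ and $\Lambda=\max\{1,\max_s1/\mu(s)\}$.

\begin{theorem}\label{thm:risk}\textbf{(Risk Bound)}\\
Suppose Assumptions 1--2 and \eqref{eq:growth} hold, where $\Lambda$ may depend on $K$, and let $L=O(\log K)$. There is a constant $C=C(C_0,C_1)$ such that, for all large $K$ and all $t<L$,
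\begin{equation}\label{eq:mse}
\E(\widehat\eta_t-\eta_t)^2\le C(t+1)^3\Lambda^{t+1}/K.
\end{equation}
For fixed $\Lambda$, the root mean squared error of $\widehat\eta^{(L)}$ is, uniformly over such models,

(a) $O(K^{-1/2})$, if $\gamma^2\Lambda<1$ and $L=\lceil\log K/\log(1/\gamma)\rceil$;

(b) at most $K^{-\log(1/\gamma)/\log\Lambda+o(1)}$, if $\gamma^2\Lambda\ge1$ and $L=\lceil\log K/\log\Lambda\rceil$.
\end{theorem}

\noindent\textbf{Remark 5.} A contraction argument for \eqref{eq:fqe} based on absolute weights would need $\gamma\sum_{i\in I_s}|w_i|<1$. This sum is of order $1/|\delta(s)|$ and diverges in our regime. Theorem \ref{thm:risk} shows that it is enough to keep $\gamma^2\sum_{i\in I_s}w_i^2$ bounded below one. The same data are used in every iteration. Splitting them among the iterations would divide $\mu$ by $L$ and lose the threshold.

\subsection{Asymptotic Normality}
Define the discounted occupancy and the one-step variance by
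\[
d(s)=\sum_{t\ge0}\gamma^t\Prob^\pi(S_t=s),\qquad
v(s)=\sum_{i\in I_s}w_i^2\,\mathrm{Var}\{R_i+\gamma V^\pi(S_i')\}.
\]

\begin{theorem}\label{thm:clt}\textbf{(Limiting Distribution)}\\
In the setting of Theorem \ref{thm:risk}(a), let
\begin{equation}\label{eq:var}
\sigma_K^2=\sum_sd(s)^2\,\big[(I-\gamma^2W)^{-1}v\big](s).
\end{equation}
If $\liminf K\sigma_K^2>0$, then $(\widehat\eta^{(L)}-\eta^\pi)/\sigma_K\stackrel{d}{\to}\mathcal N(0,1)$.
\end{theorem}

\noindent\textbf{Remark 6.} Linearizing the estimator gives the variance $\sum_sd(s)^2v(s)$, which is only the first term of the geometric series in \eqref{eq:var}. All later terms can be of the same order. If $\mu(s)$ and $v(s)$ are constant, the full variance is larger by the factor $\mu/(\mu-\gamma^2)$. In effect, each state uses up $\gamma^2$ effective observations, and the threshold is reached when none are left.

\section{Extensions}\label{sec:extension}
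\subsection{Trajectory Data}
Observing entire trajectories does not move the threshold.

\begin{proposition}\label{prop:traj}
(a) Suppose that, with probability tending to one, the logged trajectories visit every $(s,z)$ at least $m_z(s)$ times. Apply \eqref{eq:fqe} to the first $m_z(s)$ visits. Then the rates in Theorem \ref{thm:risk} hold in probability, and Theorem \ref{thm:clt} holds.

(b) Let $J=1$. Suppose $n$ trajectories of length $T$ start from the uniform law, and the instrument is randomized with $\Prob(Z_t=z)=Km_z/(nT)$. Then the lower bounds in Theorems \ref{thm:main} and \ref{thm:cons} hold for all estimators based on the full trajectories. They do so within models that visit every $(s,z)$ a total of $(1+o(1))m_z$ times with probability tending to one.
\end{proposition}

\subsection{Estimated First Stage}
The lower bounds remain valid when the first stage is unknown. We give two cases in which the upper bounds also remain valid. Let $\widehat p^A_z$ be computed from an independent sample of $(S,Z,A)$, and substitute it into the weights in \eqref{eq:ident}.

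\begin{proposition}\label{prop:first}
For fixed $\Lambda$, the rates in Theorem \ref{thm:risk}(a) and (b) hold in probability, up to a factor $K^{o(1)}$, in either of the following cases.

(a) With probability tending to one, $\max_{s,z}|\widehat p^A_z(s)-p^A_z(s)|/|\delta(s)|\le K^{-1/2+o(1)}$.

(b) Noncompliance is one-sided, so that $p_0^A=\widehat p_0^A=0$, and the $K$ values $\delta(s)$ are unknown. We set $\widehat p_1^A(s)=(X_s+1)/(m'_s+1)$, where $X_s$ counts the treated among $m'_s$ auxiliary observations at $(s,1)$, and $\min_sm'_s\delta(s)/\log K\to\infty$.
\end{proposition}

Case (a) is the usual accuracy of a correct parametric first stage fitted to $K^{1-o(1)}/\delta^2$ observations. Case (b) covers bidding, since no ad is shown without a bid, and it needs no model for the win rates. The main sample has order $\delta^{-2}$ observations per state, so the auxiliary sample can be negligible in comparison when $\delta\log K\to0$.

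\section{Future Work}
We have located the instrument strength at which parametric-rate evaluation of long-run values becomes possible. Several questions remain open. The exact exponent below the threshold is not determined by our bounds. We do not know whether \eqref{eq:var} is the smallest attainable variance, and Wald intervals would require a consistent estimator of it. It would also be valuable to treat general feature classes, concentrated transition kernels, and an unrestricted unknown first stage with two-sided noncompliance.

\clearpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Throughout, $C$ denotes a constant that does not depend on $K$ and may change between occurrences.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:cons}}\label{app:main}
Step 1 derives the upper bounds from Theorem \ref{thm:risk}, which is proved independently in Section \ref{app:risk}. Steps 2--5 prove the lower bounds.

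\medskip
\noindent\textbf{Step 1.} Upper bounds.

Let $\psi>0$ be the right Perron vector of $\Omega$, regarded as a function of the state. Assumption 3 gives $W\psi\le(\Lambda_*+o(1))\psi$, uniformly over the models. Thus, for every fixed $\Lambda>\Lambda_*$ with $\Lambda\ge1$, condition \eqref{eq:growth} holds for large $K$ with $C_1=\max\psi/\min\psi$. In case (a) of Theorem \ref{thm:main}, choose $\Lambda<\gamma^{-2}$ and apply Theorem \ref{thm:risk}(a). In cases (b) and (c), apply Theorem \ref{thm:risk}(b) and let $\Lambda\downarrow\Lambda_*$.

For Theorem \ref{thm:cons}, take $C_1=1$ and $\Lambda=1/\mu_K=K^{o(1)}$. By \eqref{eq:mse}, $\limsup\mathcal R_K\le\gamma^L/(1-\gamma)$ for every fixed $L$. Hence $\mathcal R_K\to0$.

\medskip
\noindent\textbf{Step 2.} A family of hard models.

Since $\mu_{x,K}$ is bounded and $m_{\min}\to\infty$, definition \eqref{eq:muW} forces $\max_z|c(z|s)|\to\infty$, and so $\delta(s)\to0$. Relabelling $z$ within a group if necessary, assume $\delta(s)>0$. Choose an integer $D=O(\log K)$ and a number $\lambda>0$, both possibly depending on $K$, with
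\begin{equation}\label{eq:lambda}
\limsup_K\ \max_x\frac{\lambda}{\mu_{x,K}\theta_x}<1.
\end{equation}
For a state $s$ in group $x$, put $h_z=\lambda c(z|s)/m_z(s)$. Then
\begin{equation}\label{eq:h}
\sum_zc(z|s)h_z=\frac{\lambda}{\mu_{x,K}},\qquad \sum_zm_z(s)h_z^2=\frac{\lambda^2}{\mu_{x,K}},\qquad \max_z|h_z|\to0.
\end{equation}
The last statement follows from the second, whose right side is bounded.

Let $\nu$ be uniform. Split each group into $D$ cells whose sizes differ by at most one, numbered $0,\dots,D-1$. Layer $j$ is the union of the cells numbered $j$. Give each state a sign $\sigma_s$, equal to $1$ in layer $0$ and independent and uniform on $\{\pm1\}$ elsewhere. Let $\sigma_*$ be one more independent uniform sign.

For $s$ in group $x$ and layer $j$, define a law $q_s$ of $y=(r,s')$ and a function $\phi_s(y)\in\{\pm1\}$ as follows. Under $q_s$, a group is drawn from $\Gamma(x,\cdot)$, and $s'$ is uniform on that group's cell in layer $j+1$ modulo $D$. If $j<D-1$, then $r=0$ and $\phi_s(y)=\sigma_{s'}$. If $j=D-1$, then $r$ is an independent fair coin and $\phi_s(y)=\sigma_*(2r-1)$. Let $\bar\phi_s$ be the mean of $\phi_s$ under $q_s$.

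Let $\mathcal G$ be the event that the average sign in every cell outside layer $0$ is at most $\zeta:=K^{-1/2}\log^2K$ in absolute value. Hoeffding's inequality gives $\Prob(\mathcal G)\to1$. On $\mathcal G$ we have $|\bar\phi_s|\le\zeta$, and we define a model as follows.

Given $s$, let $U$ be an always-taker ($A=1$), a never-taker ($A=0$) or a complier ($A=Z$), with probabilities $p_0^A$, $1-p_1^A$ and $\delta$. Suppressing $s$ in the coefficients, set
\begin{gather*}
k_z=\frac{\sigma_sh_z}{1+\sigma_sh_z\bar\phi_s},\qquad\tau=\frac{k_1-k_0}{\delta},\\
\ell_{\rm always}=k_0-\tau,\qquad\ell_{\rm never}=k_1,\qquad\ell_{\rm complier}=k_0-(1-p_1^A)\tau,\\
P_a(y|s,u)=q_s(y)\big[1+(\ell_u+a\tau)\{\phi_s(y)-\bar\phi_s\}\big].
\end{gather*}
We claim that $\E(\ell_U+a\tau\,|\,Z=z,A=a)=k_z$ for every $(z,a)$ of positive probability. This is immediate for $(z,a)=(0,1)$ and $(1,0)$. The other two cases follow from
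\[
(1-p_1^A)k_1+\delta\,\ell_{\rm complier}=(1-p_0^A)k_0,\qquad
p_0^Ak_0+\delta(\ell_{\rm complier}+\tau)=p_1^Ak_1.
\]
So the confounding cancels the treatment effect in the observed data. Given $(s,z)$, the outcome is independent of $A$ and has law
\begin{equation}\label{eq:obs}
q_s(y)\big[1+k_z\{\phi_s(y)-\bar\phi_s\}\big]\ \propto\ q_s(y)\{1+h_z\sigma_s\phi_s(y)\}.
\end{equation}

Because $c(z|s)h_z\ge0$, equation \eqref{eq:h} gives
\begin{equation}\label{eq:kappa}
\kappa_s:=\sum_zc(z|s)k_z=\sigma_s\frac{\lambda}{\mu_{x,K}}\{1+O(\zeta)\}.
\end{equation}
Also $\kappa_s=k_0+\{\pi(1|s)-p_0^A\}\tau$ and $k_z\to0$. By \eqref{eq:lambda}, $\limsup\max_s|\tau|<1$. Since $|\ell_u+a\tau|\le|\tau|+o(1)$, we have $0\le P_a(y|s,u)\le2q_s(y)$ for large $K$. Thus the $P_a$ are probability laws, and they satisfy Assumption 1.

Each next state has probability at most $3JD/K\le\eps$. At every time each layer has mass $(1+o(1))/D$, so each state has probability at most $3J/K$. The group transition probabilities are $\Gamma+O(\zeta)$. Hence Assumptions 2 and 3 hold.

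\medskip
\noindent\textbf{Step 3.} The value depends on $\sigma_*$.

Let $\Omega_K(x,x')=\Gamma(x,x')/\mu_{x,K}$, with spectral radius $\Lambda_K$ and right Perron vector $\psi_K$. In both theorems, $\max\psi_K/\min\psi_K$ is bounded. By \eqref{eq:ident} and \eqref{eq:obs}, $P^\pi(s,y)=q_s(y)[1+\kappa_s\{\phi_s(y)-\bar\phi_s\}]$. For a function $G$ of the group with $|G|\le1$, equation \eqref{eq:kappa} therefore gives
\[
\E^\pi\{\phi_s(Y_t)G(S_{t+1})\,|\,S_t=s\}=\sigma_s(\lambda\Omega_KG)(x)+O(\zeta).
\]
The row sums of $\lambda\Omega_K$ are at most one. By induction, starting from $s$ in group $x$ and layer $j$, the expected value of $\phi$ at the first step taken from the last layer is
\begin{equation}\label{eq:signal}
\sigma_s\{(\lambda\Omega_K)^{D-j}\mathbf 1\}(x)+O(D\zeta).
\end{equation}

The reward is $(1+\sigma_*\phi)/2$ in the last layer and zero elsewhere. Hence
\[
\eta^\pi=\eta^\circ+\frac{\sigma_*}2\sum_t\gamma^t\,\E^\pi\big[\phi_{S_t}(Y_t)\,1\{S_t\text{ is in layer }D-1\}\big],
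\]
where $\eta^\circ$ does not depend on the signs. For $t<D-1$, the expectation is $O(D\zeta)$, because \eqref{eq:signal} is averaged over cells outside layer $0$. For $t\ge D-1$, the chain was in layer $0$ at time $t-D+1$, and the main term in \eqref{eq:signal} is at least $(\lambda\Lambda_K)^D/C$. Keeping the term $t=D-1$, we obtain on $\mathcal G$
\begin{equation}\label{eq:gap}
\sigma_*(\eta^\pi-\eta^\circ)\ge\frac{(\gamma\lambda\Lambda_K)^D}{CD}-CD\zeta.
\end{equation}

\noindent\textbf{Step 4.} The data carry little information about $\sigma_*$.

Assume $D\ge2$. At each $(s,z)$, give the analyst a Poisson process of outcomes with intensity $\widetilde m_zq_s(y)\{1+h_z\sigma_s\phi_s(y)\}$, where $\widetilde m_z=(1+o(1))m_z(s)$. By Assumption 2(c) and the Chernoff bound, the $o(1)$ can be chosen so that, with probability tending to one, every $(s,z)$ has at least $m_z(s)$ points. By \eqref{eq:obs}, subsampling these points and attaching independent actions then reproduces the original experiment on $\mathcal G$. It suffices to study the Poisson experiment, with the signs not conditioned on $\mathcal G$.

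Join $s$ in layer $j$ to $s'$ in layer $j+1$ by an edge, for $0\le j\le D-2$. Given the signs, the counts on different edges are independent, and those on $e=(s,s')$ depend only on $X_e=\sigma_s\sigma_{s'}$. The data from a state in the last layer depend only on $\sigma_s\sigma_*$, and we reveal these products outright.

Let $P_+$ and $P_-$ be the two laws of the counts on $e$, and put
\[
p_e=\tfrac14\max\{\chi^2(P_+\|P_-),\chi^2(P_-\|P_+)\}.
\]
For Poisson laws, $1+\chi^2(\mathrm{Poi}(u)\|\mathrm{Poi}(u'))=\exp\{(u-u')^2/u'\}$. By \eqref{eq:h}, an edge from group $x$ to group $x'$ therefore has
\begin{equation}\label{eq:pe}
p_e=(1+o(1))\,\lambda^2\Omega_K(x,x')\,JD/K.
\end{equation}

We now use the comparison argument of \citet{polyanskiy2020}, and include its proof. Let $H(p)$ be the binary entropy, and let $\mathcal I(p)$ be the mutual information between $X_e$ and the counts when $\Prob(X_e=1)=p$. By convexity of the reciprocal,
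\[
-\mathcal I''(p)=\sum\frac{(P_+-P_-)^2}{pP_++(1-p)P_-}\le4p_e\le-p_eH''(p).
\]
So $p_eH-\mathcal I$ is concave. Applying Jensen's inequality conditionally on all other data gives
\[
I(\sigma_*;\text{counts on }e\,|\,\text{other data})\le p_e\,I(\sigma_*;X_e\,|\,\text{other data}).
\]
The right side is the information supplied by revealing $X_e$ with probability $p_e$ and nothing otherwise. Making this replacement one edge at a time cannot decrease the information about $\sigma_*$.

Call an edge open if it is revealed. Suppose no open path joins layer $0$ to the last layer. Then flipping $\sigma_*$, together with all signs in or connected to the last layer, preserves both the prior and the revealed data. Consequently,
\[
I(\sigma_*;\text{data})\le(\log2)\,\Prob(\text{an open path joins layers $0$ and $D-1$}).
\]

An open path may move both forward and backward through the layers. Let $C_2$ be a constant with $\Omega_K^\top\psi_K\le C_2\Lambda_K\psi_K$, taking $C_2=1$ when $J=1$. Suppose $f\in(0,1)$, possibly depending on $K$, satisfies
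\begin{equation}\label{eq:f}
\limsup_K\ \lambda^2\Lambda_K(1/f+C_2f)<1.
\end{equation}
Put $\Psi(s)=\psi_K(x)f^{-j}$ on group $x$ in layer $j$. By \eqref{eq:pe} and \eqref{eq:f}, there is a fixed $\rho<1$ such that $\sum_{s'}p_{\{s,s'\}}\Psi(s')\le\rho\Psi(s)$ for large $K$, where the sum covers both neighboring layers. The expected number of open self-avoiding paths of length $l$ from layer $0$ to layer $D-1$ is thus at most $CK\rho^lf^{D-1}$. Summing over $l$ gives $I(\sigma_*;\text{data})\le CKf^{D-1}$.

If $Kf^{D-1}\to0$, Pinsker's inequality shows that, for any estimator, $\sigma_*(\widehat\eta-\eta^\circ)\le0$ with probability at least $1/2-o(1)$. On that event and $\mathcal G$, the error is at least the right side of \eqref{eq:gap}. Hence
\begin{equation}\label{eq:lower}
\mathcal R_K\ge\frac{(\gamma\lambda\Lambda_K)^D}{CD}-CD\zeta.
\end{equation}

\noindent\textbf{Step 5.} Choice of parameters.

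For Theorem \ref{thm:main}(c), fix a small $\lambda$ and put $f=\lambda^2\Lambda_*(1+\lambda^2)$. The left side of \eqref{eq:f} equals $1/(1+\lambda^2)+O(\lambda^4)$, so \eqref{eq:lambda} and \eqref{eq:f} hold. Since $\gamma^2\Lambda_*>1$, a small enough $\lambda$ also gives $f<(\gamma\lambda\Lambda_*)^2$. Take $D=\lceil\log(K\log K)/\log(1/f)\rceil$. Then $Kf^{D-1}\to0$, and the first term in \eqref{eq:lower} is $K^{-\bar\alpha+o(1)}$ with
\[
\bar\alpha=\frac{\log(\gamma\lambda\Lambda_*)}{\log f}<\frac12.
\]
It dominates $D\zeta=K^{-1/2+o(1)}$. The same argument with $\lambda\uparrow\mu$ and $f\downarrow f_*$ proves Remark 4, because $f_*$ is the smaller root of $\mu(1/f+f)=1$.

For parts (a) and (b), take $D=1$ and $\lambda=K^{-1/2}$. There are only two models, indexed by $\sigma_*$, and $\bar\phi_s=0$. Their expected rewards at a state in group $x$ are $(1\pm\lambda/\mu_{x,K})/2$, so their values differ by at least $\lambda/C$. The Kullback--Leibler divergence between their data laws is at most $C\sum_{s,z}m_z(s)h_z^2=O(1)$. Le Cam's two-point method gives $\mathcal R_K\ge K^{-1/2}/C$.

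For Theorem \ref{thm:cons}, suppose $\mu_K\le K^{-a_0}$ along a subsequence, for some $a_0>0$. Take $\lambda=\theta_1\mu_K/2$, $f=\mu_K$ and a fixed $D>1+1/a_0$. Then \eqref{eq:lambda} and \eqref{eq:f} hold, and $Kf^{D-1}\to0$ along the subsequence. Since $\lambda\Lambda_K=\theta_1/2$, the bound \eqref{eq:lower} stays away from zero. This proves both theorems.

\section{Proof of Theorem \ref{thm:risk}}\label{app:risk}
\noindent\textbf{Step 1.} Expansion in walks.

Let $p_i$ be the law of $Y_i$, and put $e_i(y)=1\{Y_i=y\}-p_i(y)$. Writing $y_l=(r_l,s_{l+1})$, equations \eqref{eq:ident} and \eqref{eq:fqe} give
\[
\widehat\eta_t=\sum_{s_0,y_0,\dots,y_t}\nu(s_0)\,r_t\prod_{l=0}^t\Big\{P^\pi(s_l,y_l)+\sum_{i\in I_{s_l}}w_ie_i(y_l)\Big\}.
\]
Expand the product, and call each resulting term a \emph{walk}. A walk consists of a start and $t+1$ steps. A step is either \emph{plain}, with factor $P^\pi(s_l,y_l)$, or has a \emph{mark} $i$, with factor $w_ie_i(y_l)$. The error $\widehat\eta_t-\eta_t$ is the sum of the walks with at least one marked step.

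The product of $q$ walks has mean zero unless every mark that appears in it appears at least twice. We consider only such tuples. If mark $i$ appears with $k$ distinct outcomes $y^1,\dots,y^k$, then the product of its factors $e_i$ satisfies
\begin{equation}\label{eq:moment}
\Big|\E\prod e_i\Big|\le3^{k-1}\prod_{j=1}^kp_i(y^j).
\end{equation}
For $k=1$, use $|e_i|\le1$ and $\E e_i(y)^2\le p_i(y)$. For $k\ge2$, conditioning on $Y_i$ gives $\E\prod_j|e_i(y^j)|\le(k+1)\prod_jp_i(y^j)$.

We record three further bounds, valid for large $K$. The laws $\nu$, $P^\pi(s,\cdot)$ and $p_i$ give each state probability at most $\eps$. Next, $W(s,s')=\sum_{i\in I_s}w_i^2\Prob(S_i'=s')\le C_1\Lambda\eps$. Finally,
\[
|w_i|\le\beta\sqrt\Lambda,\qquad\beta:=(C_1/m_{\min})^{1/2}\to0,
\]
because $m_{z_i}(s)w_i^2\le\|W\|_\infty\le C_1\Lambda$.

\medskip
\noindent\textbf{Step 2.} Counting collisions.

List the $q$ walks one after another. Let $N$ be the total number of steps, and let $M=N+q$ be the number of \emph{moves}, meaning starts and steps. A step is a \emph{repeat} if an earlier step had the same mark and the same outcome. Every other move is a \emph{draw}. A draw that ends at a previously visited state is a \emph{collision}. Reusing a mark requires revisiting a state, so a tuple with a mark has at least one collision.

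\begin{lemma}\label{lem:count}
Fix the lengths of the walks and suppose $\beta\le1$. For $g\ge1$, the absolute expectations of all tuples with $g$ collisions sum to at most
\[
\Lambda^{N/2}\big(9C_1^4\,\eps M^8e^{\beta M}\big)^g.
\]
\end{lemma}

\noindent\emph{Proof.} A repeat both leaves and enters a state that was visited before. The return visits therefore form $g$ \emph{runs}, each consisting of a collision followed by zero or more repeats. A step that is a draw and immediately follows a run is called an \emph{exit}. There are at most $g$ exits. Any step that is neither a repeat nor an exit leaves a state on its first visit, so it is plain or opens a new mark.

The \emph{shape} of a tuple records which moves end at the same state, which steps are marked, which share a mark, and which repeat which. Let $h$ be the number of steps that use a mark for the third or a later time.

\emph{Weight of a shape.} Apply \eqref{eq:moment} and distribute the factors as follows. The step that opens mark $i$ receives $w_i^2p_i(y)$. Each later draw with that mark receives $3p_i(y)$, and such a draw is an exit. Each third or later use of the mark receives, in addition, $\beta\sqrt\Lambda$.

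Sum over the marks and outcomes of the draws in reverse order of time, dropping all distinctness constraints. Each of the following bounds is uniform in the earlier choices. A collision has a prescribed endpoint, so it contributes at most $3\eps$, or $C_1\Lambda\eps$ if it opens a mark. A non-colliding start or plain step contributes at most $1$. A non-colliding draw with an old mark contributes at most $3$. The remaining draws open marks without colliding. A maximal string of $k$ consecutive such steps contributes at most $\|W^k\|_\infty\le C_1\Lambda^k$.

There are at most $3g$ strings. At most $g$ begin with an exit, and at most $g$ begin immediately after an exit. Any other string begins at a state that has just been reached for the first time, by a start or a plain step. That state is visited again, since the mark opened there is reused. The first return is a collision, because starts and plain steps cannot be repeated. So there are at most $g$ strings of this last kind.

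Twice the number of marks, plus $h$, is at most $N$. The total weight of a shape is therefore at most
\begin{equation}\label{eq:shape}
(9C_1^4\eps)^g\beta^h\Lambda^{N/2}.
\end{equation}

\emph{Number of shapes.} For each collision, specify its time, an earlier move with the same endpoint, the length of its run, and the earlier step, if any, whose mark is reused by the following exit. There are at most $M^{4g}$ choices. The shape is then determined once we say which earlier draw each repeat follows, since a step is marked exactly when it shares its mark with another step.

At most one draw leaving a given state is not an exit. Hence at most $g+1$ draws leave any state, and at most $2g$ draws in total leave states with two or more outgoing draws. A repeat is forced if only one draw has so far left its state. Among the unforced repeats, at most $2g$ are second uses of a mark. Their times and the draws that they follow can be specified in at most $M^{4g}$ ways. Every other unforced repeat has at most $g+1$ options and carries a factor $\beta$ in \eqref{eq:shape}. Thus
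\[
\sum_{\text{shapes}}\beta^h\le M^{8g}\max\{1,\beta(g+1)\}^M\le M^{8g}e^{\beta Mg}.
\]
Together with \eqref{eq:shape}, this proves the lemma. \hfill$\square$

\medskip
\noindent\textbf{Step 3.} The second moment.

Take $q=2$ and $N=2(t+1)$. Since $M=O(\log K)$ and $\beta\to0$, the expression in parentheses in Lemma \ref{lem:count} is $K^{-1+o(1)}$. The pairs with $g\ge2$ therefore contribute at most $\Lambda^{t+1}K^{-2+o(1)}$ to $\E(\widehat\eta_t-\eta_t)^2$.

Now let $g=1$. Both walks contain a mark, so the collision must occur when the second walk reaches a state of the first. The pair then has the following form:
\begin{quote}
$(*)$ The walks take $j$ and $j'$ plain steps to a common state. They next share $k\ge1$ consecutive marks, with equal outcomes except possibly for the last mark. All remaining steps are plain.
\end{quote}
There are at most $2(t+1)^3$ such shapes. By Assumption 2(a), each has weight at most
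\[
3\|W^k\|_\infty\sum_s\Prob^\pi(S_j=s)\Prob^\pi(S_{j'}=s)\le3C_0C_1\Lambda^{t+1}/K.
\]
This proves \eqref{eq:mse}. By Minkowski's inequality, the root mean squared error of $\widehat\eta^{(L)}$ is at most
\begin{equation}\label{eq:rmse}
C\sqrt{\Lambda/K}\sum_{t<L}(t+1)^{3/2}(\gamma^2\Lambda)^{t/2}+\frac{\gamma^L}{1-\gamma}.
\end{equation}
In case (a), the series converges and $\gamma^L\le1/K$. In case (b), $\Lambda^L\asymp K$, so \eqref{eq:rmse} is $O(L^{5/2}\gamma^L)$. Both claims follow.

\section{Proof of Theorem \ref{thm:clt}}
Fix $t_0$ and let $T_K=\sqrt K\sum_{t\le t_0}\gamma^t(\widehat\eta_t-\eta_t)$. In Steps 1 and 2, constants may depend on $t_0$ and on the number of walks.

\medskip
\noindent\textbf{Step 1.} Mean and higher cumulants.

Lemma \ref{lem:count} with $q=1$ gives $\E T_K=O(\sqrt K\eps)\to0$. Let $q\ge3$. The joint cumulant of $q$ walks vanishes unless they are connected through shared marks. It is a fixed linear combination of products of moments, indexed by partitions of the walks. Each product equals the expectation obtained when the blocks of the partition use independent copies of the data. Treat marks in different copies as different. Then \eqref{eq:shape} applies to that expectation without change.

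Consider the graph whose vertices are the visited states and whose edges are the steps that are draws. This graph is connected. If there are $n'$ draws, it has $n'-g$ vertices and $n'-q$ edges, so $g\ge q-1$. The number of shapes is bounded. The $q$th cumulant of $T_K$ is therefore $O(K^{q/2}\eps^{q-1})$, which tends to zero.

\medskip
\noindent\textbf{Step 2.} Variance.

Up to $O(\eps^2)$, only pairs of the form $(*)$ contribute to $\E(\widehat\eta_t-\eta_t)(\widehat\eta_{t'}-\eta_{t'})$. A shared mark contributes the factor
\[
w_i^2\big[p_i(y)1\{y=y'\}-p_i(y)p_i(y')\big].
\]
For the first $k-1$ shared marks, this is $w_i^2p_i(y)\{1+O(\eps)\}$. We may drop the requirement that the states are otherwise distinct at a cost of $O(\eps^2)$, since each violation prescribes one more endpoint.

Let $G_0(r,s')=r$ and $G_l(r,s')=\E^\pi(R_{l-1}|S_0=s')$ for $l\ge1$. Put $v_{l,l'}(s)=\sum_{i\in I_s}w_i^2\,\mathrm{Cov}\{G_l(Y_i),G_{l'}(Y_i)\}$. We obtain
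\[
\E(\widehat\eta_t-\eta_t)(\widehat\eta_{t'}-\eta_{t'})=\sum\ \sum_s\Prob^\pi(S_j=s)\Prob^\pi(S_{j'}=s)\,[W^{k-1}v_{l,l'}](s)+O(\eps^2),
\]
where the outer sum is over $k\ge1$ and $j,j',l,l'\ge0$ with $j+k-1+l=t$ and $j'+k-1+l'=t'$.

Multiply the main term by $\gamma^{t+t'}$ and sum over all $t,t'\ge0$. Since $\sum_l\gamma^lG_l(r,s')=r+\gamma V^\pi(s')$, the result is $\sigma_K^2$. The summands are bounded by $CK^{-1}\gamma^{j+j'+l+l'}(\gamma^2\Lambda)^{k-1}$, with $C$ independent of $t_0$. Hence $\limsup_K|\mathrm{Var}(T_K)-K\sigma_K^2|\to0$ as $t_0\to\infty$.

\medskip
\noindent\textbf{Step 3.} Conclusion.

By Step 1 and the method of moments, $T_K$ has a centered normal limit along any subsequence on which its variance converges. By \eqref{eq:mse} and $\gamma^L\le1/K$,
\[
\lim_{t_0\to\infty}\limsup_K\ \E\big\{\sqrt K(\widehat\eta^{(L)}-\eta^\pi)-T_K\big\}^2=0.
\]
Since $K\sigma_K^2$ is bounded away from zero and infinity, Step 2 completes the proof.

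\section{Proof of Propositions \ref{prop:traj} and \ref{prop:first}}
\subsection{Trajectory Data}
For each $(s,z)$, prepare an independent infinite list of independent draws of $(A,Y)$. By Assumption 1, the trajectories can be generated by reading the next unused entry of that list whenever $(s,z)$ occurs. On the event in part (a), the retained data are the first $m_z(s)$ entries of each list. These entries have the sampling law of Section \ref{sec:prelim}, which proves (a).

For (b), use the models in Section \ref{app:main}. Layers advance deterministically, so each trajectory spends $\lfloor T/D\rfloor$ or $\lceil T/D\rceil$ steps in a given layer. The starting layers are independent and nearly uniform. By the Chernoff bound, each layer is visited $(1+o(1))nT/D$ times with probability tending to one.

By \eqref{eq:obs} and $h_z\to0$, each state is, given the past, uniform on its layer up to a factor $1+o(1)$. A second Chernoff bound and Assumption 2(c) show that every $(s,z)$ is visited $(1+o(1))m_z$ times with probability tending to one. Outside an event of vanishing probability, the trajectories can thus be generated from lists of length $(1+o(1))m_z$. Enlarging $m_z$ by this factor does not affect Steps 4 and 5 of Section \ref{app:main}.

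\subsection{Estimated First Stage}
Let $\widehat c$ be the estimated weights, and put $\xi_s=p_0^A(s)+\delta(s)\widehat c(1|s)-\pi(1|s)$. In both cases, with probability tending to one, $\max_s|\xi_s|=o(1)$ and $|\widehat c(z|s)-c(z|s)|\le o(1)\{1+|c(z|s)|\}$ uniformly. In case (b), this follows from the Chernoff bound.

Condition on an auxiliary sample with these properties. The matrix $\widetilde W$ obtained by using $\widehat c$ in \eqref{eq:muW} satisfies $\|\widetilde W-W\|_\infty=o(1)$. Expanding its powers gives
\[
\|\widetilde W^k\|_\infty\le C_1\big(\Lambda+C_1\|\widetilde W-W\|_\infty\big)^k.
\]
The plain steps now have the signed kernel $P^\pi(s,\cdot)+\xi_s\Delta(s,\cdot)$. Its absolute row sums are $1+o(1)$, and it gives each next state absolute mass at most $2\eps$. Lemma \ref{lem:count} thus holds with $2\eps$ in place of $\eps$ and an extra factor $(1+o(1))^M=K^{o(1)}$. Using it for all $g\ge1$ gives \eqref{eq:rmse} up to a factor $K^{o(1)}$, with $\eta^\pi$ replaced by the discounted value $\Phi(\xi)$ of the signed kernel. It remains to compare $\Phi(\xi)$ with $\Phi(0)=\eta^\pi$.

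Let $d_\xi$ and $V_\xi$ be the discounted occupancy and the value function of the signed kernel. On the box $\max_s|\xi_s|\le(1-\gamma)/4$, their defining series converge, $V_\xi=O(1)$ and $d_\xi(s)=O(\eps)$. Differentiating the Bellman equation gives
\[
\frac{\partial\Phi}{\partial\xi_s}=d_\xi(s)\sum_{r,s'}\Delta(s,(r,s'))\{r+\gamma V_\xi(s')\}=O(\eps).
\]
A second derivative in $\xi_s$ requires a return to $s$, which costs another factor $O(\eps)$. So $\partial^2\Phi/\partial\xi_s^2=O(\eps^2)$.

In case (a), $|\Phi(\xi)-\Phi(0)|\le CK\eps\max_s|\xi_s|\le K^{-1/2+o(1)}$.

In case (b), the $\xi_s$ are independent. Direct binomial calculations give $\E\xi_s=-\pi(1|s)\{1-\delta(s)\}^{m'_s+1}$ and $\E\xi_s^2=O(1)$. Set $\xi_s$ to zero when $|\xi_s|>(1-\gamma)/4$, an event of probability $O(K^{-10})$. The truncated variables have means $O(K^{-5})$. The Efron--Stein inequality gives $\mathrm{Var}\,\Phi(\xi)=O(K\eps^2)$. Replacing the coordinates by zero one at a time and applying Taylor's theorem gives $|\E\Phi(\xi)-\Phi(0)|=O(K\eps^2)$. Hence $\Phi(\xi)-\eta^\pi=O_p(\sqrt K\eps)$. Since $\sqrt K\eps=K^{-1/2+o(1)}$, the proposition follows.

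\end{document}
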